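\documentclass{llncs}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Steiner trees with given topology and length restrictions beyond the rectilinear plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\textbf{Keywords:} Steiner trees with given topology, half-integrality, polyhedral gauges, products of simplices, NP-hardness, shallow light Steiner trees

\begin{abstract}
We study shortest embeddings of a Steiner tree with given topology when the lengths of the root-terminal paths are restricted. In the rectilinear plane, every feasible integral instance is known to have a half-integral optimal embedding. We ask which other distances admit a constant bound on the denominators. Among the norms in dimension at least two, only the planar norms whose unit ball is a rational parallelogram do.

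For every fixed, possibly asymmetric gauge whose polar is a polytope with integral vertices we prove a dichotomy. If the polar is affinely equivalent to a product of at most two simplices, then the denominators are bounded and an optimal embedding into the integer grid can be found in polynomial time. Otherwise the worst-case denominator for trees with $n$ vertices is $2^{\Theta(n)}$ and the grid problem is weakly NP-hard. The second case includes three-dimensional rectilinear space, even if all Steiner points have degree three and all terminals have the same length restriction.
\end{abstract}

\section{Introduction}

Let $\gamma:\R^d\to\R$ be a \emph{gauge}, that is, a convex and positively homogeneous function that is positive outside the origin. Norms are the symmetric gauges. An instance $(S,T,r,p,l)$ of the {\sc Steiner Tree Problem With Given Topology And Length Restrictions} for $\gamma$ has a tree $S$ with $n$ vertices, terminals $T\subseteq V(S)$ at positions $p:T\to\R^d$, a root $r\in T$ with $p(r)=0$, and bounds $l_t\in\R_{\ge0}\cup\{\infty\}$ for $t\in T$. We orient $S$ away from $r$ and call its edges \emph{arcs}. The vertices outside $T$ are the \emph{Steiner points}.

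An \emph{embedding} is a map $\pi:V(S)\to\R^d$ that extends $p$. Neither map has to be injective. The arc $(u,v)$ gets length $\gamma(\pi(v)-\pi(u))$, and $\dist_\pi(v)$ denotes the resulting length of the path from $r$ to $v$. The embedding is \emph{feasible} if $\dist_\pi(t)\le l_t$ for all $t\in T$. We look for a feasible embedding that minimizes
\begin{equation}
 c(\pi):=\sum_{(u,v)\in E(S)}\gamma(\pi(v)-\pi(u)).
\end{equation}
An instance is \emph{integral} if all positions and all finite bounds are integral. In the \emph{grid problem} the instance is integral and the Steiner points have to be placed in $\Z^d$ as well. A topology is \emph{full} if the terminals are exactly the leaves and all Steiner points have degree three.

Ma{\ss}berg \cite{massberg} studied the problem in the rectilinear plane, where it models the shortening of repeater trees on a chip under timing constraints. He gave a combinatorial polynomial time algorithm, which rests on a structural theorem: every feasible integral instance has a half-integral optimal embedding. His proof finds one laminar family for each coordinate and uses that two laminar families give a totally unimodular matrix. This argument says nothing about a third coordinate or about further wiring directions. Does the denominator $2$ merely turn into another constant there?

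To make the question precise, let the \emph{denominator} of a feasible integral instance be the least positive integer $q$ such that some optimal embedding lies in $\frac1q\Z^d$, and $\infty$ if there is no such $q$. Let $q_\gamma(n)$ be the supremum of the denominators over instances with at most $n$ vertices. We want to know for which $\gamma$ the function $q_\gamma$ is bounded.

Without length restrictions, the rectilinear problem splits into its coordinates. In every fixed dimension it then has an optimal solution on the Hanan grid \cite{hanan}, which can be found in linear time (see \cite{jiangwang}). Maier, Ullmert and Hamacher \cite{maier} give finite candidate sets for tree-structured location problems with planar polyhedral gauges, again without bounds on path lengths. With such bounds, Oh, Pyo and Pedram \cite{oh} solve the planar rectilinear problem by linear programming. Held and Rockel \cite{heldrockel} reduce it to a minimum cost flow problem and obtain a strongly polynomial algorithm. Our question is modelled on classifications by bounded fractionality in multiflow theory (see e.g.\ Hirai \cite{hirai}). We know of no earlier result on the growth of $q_\gamma$, or on the complexity of the grid problem with length restrictions, for distances other than the planar rectilinear one.

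A small example shows that the constant $2$ does not survive in $(\R^3,\ell_1)$. Join one Steiner point to the root, to three terminals at the unit vectors with bound $2$, and to three unrestricted terminals at $(1,1,1)$, $(2,2,2)$ and $(3,3,3)$. Let $x$ be its position and $s=x_1+x_2+x_3$. The total length is at least $21-s$, and the restrictions imply $s-x_i\le\frac12$ for $i=1,2,3$. Hence $(\frac14,\frac14,\frac14)$ is the only optimal position.

We show that no constant works. For a norm in dimension $d\ge2$, the function $q_\gamma$ is bounded if and only if $d=2$ and the unit ball is a parallelogram with rational vertices (Theorem~\ref{thm:norms}). The reason becomes visible when asymmetric distances are admitted. Let
\[
 P:=\{\varphi\in\R^d:\ \varphi\cdot x\le\gamma(x)\text{ for all }x\in\R^d\}
\]
be the \emph{polar} of $\gamma$. We call $\gamma$ \emph{integral} if $P$ is a polytope with integral vertices. Every rational polyhedral gauge has an integral multiple. We call $P$ a \emph{product of two simplices} if it is affinely equivalent to such a product, where one factor may be a point. For every fixed integral gauge we prove the following.
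\begin{itemize}
\item If $P$ is a product of two simplices, then $q_\gamma$ is bounded and the grid problem is solvable in polynomial time (Theorem~\ref{thm:positive}).
\item Otherwise $q_\gamma(n)=2^{\Theta(n)}$ and the grid problem is weakly NP-hard (Theorems~\ref{thm:exp} and~\ref{thm:hard}). If $\gamma$ is a norm, both statements hold for full topologies.
\end{itemize}
The polar of the rectilinear plane is a product of two segments, and these correspond to the two laminar families of \cite{massberg}. The first statement extends the connection with flows found in \cite{heldrockel}. Most of the work goes into the second.

In Section~\ref{sec:schemes} we show how to make the optimal embeddings of an instance obey a prescribed system of linear constraints. Section~\ref{sec:exp} identifies two obstructions in $P$ and turns each of them into exponential denominators. Section~\ref{sec:hard} contains the hardness proof. In Section~\ref{sec:positive} we treat products of two simplices and deduce the classification of norms.

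\section{Displacing Steiner points}
\label{sec:schemes}

From now on $\gamma$ is a fixed integral gauge, except in Theorem~\ref{thm:norms}. All constants may depend on $\gamma$. We write $\Phi$ for the vertex set of $P$, so that $\gamma(x)=\max_{\varphi\in\Phi}\varphi\cdot x$, and $\Lambda$ for the lattice generated by $\Phi$. The word \emph{edge} is reserved for edges of $P$, and an \emph{edge vector} is the difference of the endpoints of an edge. The $\ell_1$-norm of a vector is denoted by $|\cdot|$.

We describe an embedding by its displacement $\xi_v$ from a base embedding and by the resulting change $\tau_v$ of the distance from the root. For $\varphi\in\Phi$ we set
\[
 a_\varphi(v):=\tau_v-\varphi\cdot\xi_v .
\]

A \emph{scheme} is an arborescence $H$ whose root $r$ has degree one. The vertices of degree one are its \emph{terminals}, and the others are \emph{inner vertices}. Each arc $e$ is labelled with a nonempty face of $P$, possibly $P$ itself, whose vertex set we call $\Phi_e$. Each terminal $t\ne r$ is \emph{free}, \emph{bounded} or \emph{tight}. In the last two cases $t$ carries an integer $b_t$, which is $0$ unless stated otherwise, and its arc is labelled with a vertex of $P$. A \emph{solution} of $H$ assigns $(\xi_v,\tau_v)\in\R^d\times\R$ to each vertex such that
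\begin{equation}\label{eq:arc}
 a_\varphi(u)=a_\varphi(v)\qquad\text{for all arcs }e=(u,v)\text{ and all }\varphi\in\Phi_e,
\end{equation}
$\xi_t=0$ for all terminals, $\tau_r=0$, $\tau_t\le b_t$ for bounded $t$, and $\tau_t=b_t$ for tight $t$. It is \emph{integral} if all $\xi_v$ are integral. Then all $\tau_v$ are integral, too.

The label of a leaf means the label of its arc. Attaching a tight leaf $t$ with label $\varphi$ to $v$ imposes $a_\varphi(v)=b_t$. A free leaf labelled with an edge $[\chi,\chi']$ imposes $(\chi-\chi')\cdot\xi_v=0$. A free leaf labelled with a vertex imposes nothing. An arc labelled $P$ forces its two ends to have the same $\xi$ and the same $\tau$.

Next we define the objects that will serve as dual solutions. For $\mu\in\R^\Phi$ let $f(\mu):=\sum_{\varphi}\mu(\varphi)\varphi$. A \emph{weighting} of $H$ consists of rational numbers $\lambda_t>0$ for the tight terminals and rational vectors $\mu_e\in\R_{\ge0}^\Phi$ with support $\Phi_e$ for the arcs, such that
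\begin{equation}\label{eq:weight}
 w_e:=|\mu_e|=1+\sum_{t\text{ tight, below }e}\lambda_t .
\end{equation}
We call $w_e$ the \emph{weight} and $f_e:=f(\mu_e)$ the \emph{force} of $e$. The \emph{defect} of an inner vertex is the force of its incoming arc minus the forces of its outgoing arcs. The weighting is \emph{balanced} if all defects are zero.

\begin{lemma}\label{lem:realize}
Given a scheme $H$ with a balanced weighting and a positive integer $R\ge\max_t|b_t|$, we can compute in polynomial time an integral instance with topology $H$, an integral embedding $\beta$ and a number $C$ with these properties.
\begin{enumerate}
\item[(i)] Every feasible embedding $\pi$ has $c(\pi)\ge C$. If $c(\pi)=C$, then $H$ has a solution with $\xi=\pi-\beta$.
\item[(ii)] For every solution of $H$ with $\max_v\|\xi_v\|_\infty\le R$, the embedding $\beta+\xi$ is feasible and has length $C$.
\end{enumerate}
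\end{lemma}
\begin{proof}
For each nonempty face $F$ fix $x_F\in\Z^d$ such that $F$ is the set of maximizers of $\varphi\mapsto\varphi\cdot x_F$ over $P$. In particular $x_P=0$. Let $M:=4R\max_{\varphi\in\Phi}|\varphi|$. For vertices $\varphi\in F$ and $\psi\notin F$ we have $(\varphi-\psi)\cdot x_F\ge1$. Therefore
\begin{equation}\label{eq:local}
 \gamma(Mx_F+\eta)=M\gamma(x_F)+\max_{\varphi\in F}\varphi\cdot\eta
 \qquad\text{if }\|\eta\|_\infty\le2R.
\end{equation}
Set $\beta(r):=0$ and $\beta(v):=\beta(u)+Mx_F$ for each arc $(u,v)$ with label $F$. For a terminal $t$ let $p(t):=\beta(t)$. Let $l_t:=\dist_\beta(t)+b_t\ge M-R$ if $t$ is bounded or tight, and $l_t:=\infty$ otherwise.

Let $\pi$ be feasible and write $\pi_e:=\pi(v)-\pi(u)$ for $e=(u,v)$. By (\ref{eq:weight}),
\begin{align*}
 c(\pi)&\ge c(\pi)+\sum_{t\text{ tight}}\lambda_t(\dist_\pi(t)-l_t)
 =\sum_e w_e\gamma(\pi_e)-\sum_{t\text{ tight}}\lambda_tl_t\\
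 &\ge\sum_e f_e\cdot\pi_e-\sum_{t\text{ tight}}\lambda_tl_t=:C.
\end{align*}
As all defects vanish, the positions of the inner vertices cancel in the last line, so $C$ does not depend on $\pi$. Equality holds throughout if and only if
\begin{equation}\label{eq:slack}
 \dist_\pi(t)=l_t\ \text{ for all tight }t,\qquad
 \gamma(\pi_e)=\varphi\cdot\pi_e\ \text{ for all }e\text{ and }\varphi\in\Phi_e.
\end{equation}
The second condition also holds for $\beta$. Hence (\ref{eq:slack}) implies that $\xi=\pi-\beta$ and $\tau=\dist_\pi-\dist_\beta$ form a solution. This proves (i).

Now take a solution as in (ii) and let $\pi=\beta+\xi$. By (\ref{eq:arc}) and (\ref{eq:local}), every arc $e=(u,v)$ satisfies $\gamma(\pi_e)=\gamma(\beta_e)+\tau_v-\tau_u=\varphi\cdot\pi_e$ for all $\varphi\in\Phi_e$. Thus $\dist_\pi=\dist_\beta+\tau$, the embedding is feasible, and (\ref{eq:slack}) holds. \qed
\end{proof}

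In particular, if $H$ has exactly one solution and $R$ is large enough, then $\beta+\xi$ is the only optimal embedding.

Defects that lie in $\Lambda$ can be removed by adding free leaves. We have to count these leaves carefully. For an inner vertex $v$ with incoming arc $e_0$, choose an outgoing arc $e_1$ of maximum weight and set $\theta_v:=|\mu_{e_0}-\mu_{e_1}|$.

\begin{lemma}\label{lem:balance}
There is an integer constant $K\ge4$ with the following property. Let $H$ be a weighted scheme in which every inner vertex has degree between $3$ and $D:=2d+5$, a defect in $\Lambda$, and an incoming arc of weight at least $K$. Then $H$ can be extended to a scheme $H'$ with a balanced weighting and $O(\sum_v(1+\theta_v))$ additional vertices, in time polynomial in this number and the size of the input. If $\gamma$ is a norm, then the topology of $H'$ is full.

The solutions of $H'$ correspond bijectively to those of $H$. Every new inner vertex repeats the values $(\xi_v,\tau_v)$ of an old one.
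\end{lemma}
\begin{proof}
The origin is interior to $P$, so it is a combination of all elements of $\Phi$ with positive integer coefficients. Hence the vectors of a basis of $\Lambda$ and their negatives are sums of elements of $\Phi$, with repetitions allowed. It follows that every $z\in\Lambda$ is a sum of $O(|z|)$ elements of $\Phi$.

Consider an inner vertex $v$ with incoming arc $e_0$ and outgoing arcs $e_1,\dots,e_k$, where $e_1$ is as above. We write $\mu_j$ and $w_j$ for the data of $e_j$. By (\ref{eq:weight}),
\begin{equation}\label{eq:others}
 w_2+\dots+w_k=w_0-w_1+k-1\le\theta_v+D .
\end{equation}
So the defect of $v$ has norm $O(1+\theta_v)$. Write it as a sum of $O(1+\theta_v)$ elements of $\Phi$ and attach to $v$ one free leaf for each summand, labelled with that summand. This balances $v$ and changes no other weight or defect. For general gauges we are done.

If $\gamma$ is a norm we proceed differently. Now $\Phi=-\Phi$, and $P$ is the unit ball of the dual norm $\|\cdot\|_*$. We replace $v$ by a tree of vertices of degree three, joined by arcs labelled $P$ and carrying new free leaves labelled with vertices. This preserves the solutions in the stated sense. The weight $w$ and the force $f$ of a new arc labelled $P$ are dictated by (\ref{eq:weight}) and by balance. We only have to ensure $\|f\|_*<w$, because then $f/w$ is a convex combination of $\Phi$ with positive rational coefficients.

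Let $K_1$ be such that every $z\in\Lambda$ with $\|z\|_*\le D|\Phi|$ is a sum of at most $K_1$ elements of $\Phi$. Put $K_2:=D|\Phi|+K_1+1$ and $K:=DK_2$. Then $w_1\ge w_0/k\ge K_2$. Let $\bar\mu$ be the componentwise minimum of $\mu_0$ and $\mu_1$, and choose a rational vector $\kappa$ with $0\le\kappa\le\bar\mu$ and $|\kappa|=\max\{0,|\bar\mu|-K_2\}$. Then
\begin{equation}\label{eq:room}
 |\kappa|+K_2\le w_1 .
\end{equation}
Set $\nu_j:=\mu_j-\kappa$ for $j\le1$ and $\nu_j:=\mu_j$ for $j\ge2$. We have $|\nu_0|,|\nu_1|\le\theta_v+K_2$, and so $\sum_j|\nu_j|=O(1+\theta_v)$ by (\ref{eq:others}).

First we treat each arc $e_j$ separately. Regard $\lfloor\nu_j\rfloor$ as a multiset $\{\psi_1,\dots,\psi_s\}$ of elements of $\Phi$. Subdivide $e_j$ next to $v$ by $s$ new vertices, numbered towards $v$. The piece farthest from $v$ keeps the data of $e_j$, and the other pieces are labelled $P$. The $i$-th new vertex gets a free leaf with label $\psi_i$ if $j=0$, and with label $-\psi_i$ if $j\ge1$. The piece that follows it towards $v$ then has weight $w_j$ and force $f(\mu_j)-\psi_1-\dots-\psi_i$. This force is a nonnegative combination of $\Phi$ with coefficient sum $w_j-i$, so its dual norm is less than $w_j$.

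The $k+1$ pieces incident to $v$ now have forces $f(\kappa)+z_j$ for $j\le1$ and $z_j$ for $j\ge2$, where $z_j=f(\nu_j-\lfloor\nu_j\rfloor)$ and $\|z_j\|_*\le|\Phi|$. The defect of $v$ still lies in $\Lambda$, and its dual norm is at most $D|\Phi|$. We remove it with at most $K_1$ free leaves.

Finally we expand $v$ into a path with arcs labelled $P$. The piece of $e_0$ enters the first vertex, the piece of $e_1$ leaves the last vertex, and each vertex of the path receives exactly one of the other outgoing arcs. An arc of this path has weight at least $w_1$. Its force has dual norm at most $|\kappa|+k|\Phi|+K_1$, which is less than $w_1$ by (\ref{eq:room}). \qed
\end{proof}

We need one more device. Let $U$ be a subspace such that $U^\perp$ has a basis of edge vectors. To \emph{confine} $v$ to $U$ means to attach two free leaves to $v$ for each of the corresponding edges, both labelled with that edge. This imposes $\xi_v\in U$. A vertex confined to $\{0\}$ is a \emph{junction}. At a junction all $a_\varphi(v)$ equal $\tau_v$, and we call this number its \emph{signal}.

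\begin{proposition}\label{prop:confine}
Let $v$ be confined to $U$. If the remaining arcs at $v$ contribute a rational vector of $\Lambda+U^\perp$ to its defect, then the confining leaves can be weighted so that the defect lies in $\Lambda$.
\end{proposition}
\begin{proof}
Two free leaves labelled $[\chi,\chi']$ can have total force $2\chi'+s(\chi-\chi')$ for any rational $s\in(0,2)$. Such $s$ cover all rational residues modulo $1$. \qed
\end{proof}

\section{Exponential denominators}
\label{sec:exp}

We first determine what $P$ must contain if it is not a product of two simplices. We use the theorem of Kaibel and Wolff \cite{kaibelwolff} that every simple polytope with vertices in $\{0,1\}^d$ is a Cartesian product of simplices.

\begin{lemma}\label{lem:obstruction}
If $P$ is not a product of two simplices, then one of the following holds.
\begin{enumerate}
\item[(A)] There are a vector $u\ne0$, orthogonal to $d-1$ linearly independent edge vectors, and vertices $\varphi_1,\varphi_2,\varphi_3\in\Phi$ with $\varphi_1\cdot u<\varphi_2\cdot u<\varphi_3\cdot u$.
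\item[(B)] $P$ has a three-dimensional face $\varphi_0+[0,1]g_1+[0,1]g_2+[0,1]g_3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that (A) fails. Let $\varphi_0$ be any vertex and choose neighbors $\varphi_0+g_1,\dots,\varphi_0+g_d$ with linearly independent $g_i$. Let $u_1,\dots,u_d$ be the dual basis. The function $\varphi\mapsto(\varphi-\varphi_0)\cdot u_i$ takes the values $0$ and $1$ on $\Phi$, and hence no other value. In these coordinates $P$ is a $0/1$-polytope. Moreover, its tangent cone at $\varphi_0$ is generated by $g_1,\dots,g_d$, so $\varphi_0$ lies on exactly $d$ edges. As $\varphi_0$ was arbitrary, $P$ is simple.

Thus $P$ is affinely equivalent to a product of simplices, and at least three factors have positive dimension. An edge of each of three factors and a vertex of each remaining factor define a face as in (B). \qed
\end{proof}

In case (A) we set
\begin{equation}\label{eq:rho}
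 \rho:=\frac{(\varphi_3-\varphi_1)\cdot u}{(\varphi_2-\varphi_1)\cdot u}>1 .
\end{equation}
This number is rational, since $u$ is a multiple of a rational vector. If $\xi_v=su$ and $a_{\varphi_1}(v)=0$, then $a_{\varphi}(v)=-s(\varphi-\varphi_1)\cdot u$ for all $\varphi\in\Phi$. In particular,
\begin{equation}\label{eq:amplify}
 a_{\varphi_3}(v)=\rho\,a_{\varphi_2}(v).
\end{equation}
Repeating such a step $k$ times produces a large denominator. However, with multipliers $\lambda_t$ of constant size the weights would grow linearly along the tree, and Lemma~\ref{lem:balance} would add a quadratic number of vertices. We avoid this in different ways in the two cases. In case (A) we use exponentially small multipliers. In case (B) we keep almost all the weight on a single vertex of $P$.

\begin{theorem}\label{thm:exp}
Let $\gamma$ be an integral gauge whose polar is not a product of two simplices. Then $q_\gamma(n)=2^{\Theta(n)}$. The lower bound is attained by instances with a unique optimal embedding, and with a full topology if $\gamma$ is a norm.
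\end{theorem}
\begin{proof}
For the upper bound, introduce variables $x_v\in\R^d$ and $s_v\in\R$. Minimize $\sum_{(u,v)}(s_v-s_u)$ subject to $s_v-s_u\ge\varphi\cdot(x_v-x_u)$ for all arcs and all $\varphi\in\Phi$, $s_r=0$, and $x_t=p(t)$, $s_t\le l_t$ for $t\in T$. This linear program is equivalent to the embedding problem. Its feasible region contains no line, so it has an optimal vertex. There are $(d+1)n$ variables, and the rows are integral vectors of bounded norm. By Cramer's rule and Hadamard's inequality the vertex has a common denominator $2^{O(n)}$.

For the lower bound we construct, for each $k$, a weighted scheme with $O(k)$ vertices that satisfies the hypotheses of Lemma~\ref{lem:balance} with all $\theta_v=O(1)$. It will have a unique solution, in which some $\xi_v$ satisfies $0<\|\xi_v\|_\infty=O(\rho^{-k})$ for a constant $\rho>1$. Lemmas~\ref{lem:balance} and~\ref{lem:realize} then yield an instance with $O(k)$ vertices whose only optimal embedding is $\beta+\xi$. Its denominator is $\Omega(\rho^k)$.

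\smallskip
\emph{Case (A).} Take the path
\[
 r\xrightarrow{\varphi_1}v_0\xrightarrow{\varphi_3}j_0\xrightarrow{\varphi_2}v_1\xrightarrow{\varphi_3}j_1\xrightarrow{\varphi_2}\cdots\xrightarrow{\varphi_2}v_k\xrightarrow{\varphi_3}j_k
\]
with the indicated labels. The vertices $j_0,\dots,j_{k-1}$ are junctions, and $j_k$ is a tight terminal with $b_{j_k}=1$. Every $v_i$ is confined to $\R u$. For $i\ge1$ it also has a tight leaf $t_i$ with label $\varphi_1$.

In a solution $a_{\varphi_1}(v_i)=0$ for all $i\ge0$. So (\ref{eq:amplify}) gives $\tau_{j_i}=\rho\,\tau_{j_{i-1}}$, that is, $\tau_{j_i}=\rho^{i-k}$. Hence there is exactly one solution, and it has
\[
 \xi_{v_i}=-\frac{\rho^{i-k}}{(\varphi_3-\varphi_1)\cdot u}\,u .
\]

Let $\varepsilon_i:=\rho^{-i}$, $\lambda_{t_i}:=\varepsilon_{i-1}-\varepsilon_i$ and $\lambda_{j_k}:=K+\varepsilon_k$. Then the path arcs at $j_i$ have weight $K+1+\varepsilon_i$, and both path arcs at $v_0$ have the integral weight $K+2$. For $i\ge1$ the two path arcs at $v_i$ and the arc to $t_i$ contribute, modulo $\Lambda$, the vector
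\[
 \varepsilon_{i-1}\varphi_2-\varepsilon_i\varphi_3-(\varepsilon_{i-1}-\varepsilon_i)\varphi_1
 =\varepsilon_i\bigl(\rho(\varphi_2-\varphi_1)-(\varphi_3-\varphi_1)\bigr)
\]
to the defect. By (\ref{eq:rho}) it is orthogonal to $u$. At a junction $U^\perp=\R^d$. So Proposition~\ref{prop:confine} puts all defects into $\Lambda$. All weights are at most $K+2$, and thus $\theta_v=O(1)$.

\smallskip
\emph{Case (B).} For $I\subseteq\{1,2,3\}$ write $\psi_I:=\varphi_0+\sum_{i\in I}g_i$ and $F_I:=\varphi_0+\sum_{i\in I}[0,1]g_i$. These are vertices and faces of $P$, respectively. Take the path
\[
 r\xrightarrow{\varphi_0}v_1\xrightarrow{F_{23}}v_1'\xrightarrow{F_1}v_2\xrightarrow{F_{23}}v_2'\xrightarrow{F_1}\cdots\xrightarrow{F_{23}}v_k'\xrightarrow{\psi_1}t,
\]
where $t$ is tight with $b_t=1$. Every $v_i$ gets two tight leaves, with labels $\psi_{12}$ and $\psi_{13}$. Every $v_i'$ gets a tight leaf with label $\psi_{123}$. Extend $g_1,g_2,g_3$ to a basis by $d-3$ edge vectors, and confine all inner vertices to the orthogonal complement of these additional vectors. Then $\xi_v$ is freely parametrized by
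\[
 h(v)=(h_1,h_2,h_3):=(g_1\cdot\xi_v,\ g_2\cdot\xi_v,\ g_3\cdot\xi_v).
\]

All arcs that enter inner vertices have $\varphi_0$ in their label. Hence $a_{\varphi_0}=0$ and $a_{\psi_I}=-\sum_{i\in I}h_i$ at all inner vertices. Beyond this, an arc labelled $F_I$ says exactly that its ends agree in $h_i$ for $i\in I$. Therefore the constraints of the scheme are
\[
 h(v_i)=(y_i,-y_i,-y_i),\quad h(v_i')=(2y_i,-y_i,-y_i),\quad y_{i+1}=2y_i,\quad -2y_k=1
\]
for real numbers $y_i$. The solution is unique, and $y_1=-2^{-k}$. Here we can take $\rho=2$.

Give every tight terminal the multiplier $K$. For each arc other than the confining ones let $\mu_e$ be integral. On arcs between inner vertices we take $\mu_e(\varphi)=1$ for $\varphi\in\Phi_e\setminus\{\varphi_0\}$ and put the remaining weight on $\varphi_0$. These forces lie in $\Lambda$, so Proposition~\ref{prop:confine} applies. The weights of consecutive path arcs differ by at most $2K$, and the outgoing path arc always has maximum weight. Thus $\theta_v=O(1)$ for $v\ne v_k'$. At $v_k'$ all weights are bounded. \qed
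\end{proof}

The denominators in case (B) need not be powers of two.

\begin{proposition}\label{prop:allq}
In case (B), for every positive integer $q$ there is an integral instance with $O(q)$ vertices whose denominator is divisible by $q$. Its topology is full if $\gamma$ is a norm.
\end{proposition}
\begin{proof}
Use the last path with $k=q$, but with the labels $F_{12}$ in place of $F_1$, and change the tight leaves off the path. Every $v_i$ gets one with label $\psi_{123}$, every $v_i'$ gets one with label $\psi_{13}$, and $v_1$ gets a second one with label $\psi_1$. Now $h_2$ has the same value $y$ at all inner vertices. By induction $h(v_i)=((i-1)y,y,-iy)$ and $h(v_i')=(iy,y,-iy)$. The terminal $t$ forces $y=-1/q$. Weights are chosen as before. Since $g_2$ is integral, the denominator is divisible by $q$. \qed
\end{proof}

\section{Embedding into the grid}
\label{sec:hard}

In this section $P$ is not a product of two simplices. We use the signals of junctions as variables of an integer program.

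The equations (\ref{eq:arc}) do not depend on the orientation of the arcs, and the root behaves like a tight terminal with $b_t=0$. We may therefore assemble an unrooted tree and choose its root at the end. A \emph{gadget} is an unrooted labelled tree whose leaves are free or tight with $b_t=0$, and in which some junctions are designated as \emph{ports}. It \emph{realizes} the linear relation formed by the port signals of its solutions.

Fix two distinct vertices $\varphi,\psi\in\Phi$. In this section every junction gets a \emph{drain}. This is a new neighbor, attached by an arc labelled $\varphi$, that has two tight leaves labelled $\psi$. The equations of a drain have a real solution for every signal. Its purpose is to give the arcs above it a large weight. We \emph{glue} two gadgets by identifying a port of one with a port of the other, keeping one copy of the confining leaves and of the drain. Solutions of the two gadgets combine whenever the two signals agree, and the same holds for integral solutions.

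\begin{lemma}\label{lem:gadgets}
There are an \emph{adder}, which realizes $z=y+y'$, and an \emph{amplifier}, which realizes $y'=\rho y$ for some rational $\rho$ with $|\rho|>1$. In both gadgets all arcs except the confining ones are labelled with vertices.
\end{lemma}
\begin{proof}
As $P$ is not a simplex, $\Phi$ has a minimal affinely dependent subset $\chi_1,\dots,\chi_m$, where $3\le m\le d+2$. Let $\sum_ic_i(1,\chi_i)=0$ be its dependency, with all $c_i\ne0$. For an unconstrained vertex $v$, the vector $(a_{\chi_i}(v))_i$ ranges over the whole hyperplane $\sum_ic_ia_{\chi_i}=0$. Join $v$ to three ports by arcs labelled $\chi_1,\chi_2,\chi_3$, and give it tight leaves labelled $\chi_4,\dots,\chi_m$. This realizes
\[
 c_1z+c_2z_2+c_3z_3=0 .
\]
If we replace the third or the second port by a tight leaf, we get gadgets for $c_1y+c_2z_2=0$ and $c_1y'+c_3z_3=0$. Gluing the three gadgets at $z_2$ and $z_3$ gives the adder.

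For the amplifier in case (A), confine a vertex to $\R u$, give it a tight leaf labelled $\varphi_1$, and join it to two ports by arcs labelled $\varphi_2$ and $\varphi_3$. Then apply (\ref{eq:amplify}). In case (B), give a vertex tight leaves labelled $\psi_1,\psi_2,\psi_3$, and join it to two ports by arcs labelled $\varphi_0$ and $\psi_{123}$. The points $\varphi_0,\psi_1,\psi_2,\psi_3$ are affinely independent, and $a_{\psi_{123}}=a_{\psi_1}+a_{\psi_2}+a_{\psi_3}-2a_{\varphi_0}$. So this gadget realizes $y'=-2y$. \qed
\end{proof}

A \emph{negator} is an adder with a tight leaf at its port $z$, so that $y'=-y$. We always glue it at its port $y$. A bounded leaf imposes an upper bound on the signal of a junction. To impose a lower bound, we glue on a negator and bound its port $y'$ from above.

The use of repeated multiplication to build the large numbers of {\sc Subset Sum} from small coefficients is known from integer programs of small treewidth \cite{ganian}. In our setting the gadgets must be glued in the shape of a tree. We therefore first produce a single large gap and then shorten it to the desired size by inequalities.

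\begin{theorem}\label{thm:hard}
Let $\gamma$ be an integral gauge whose polar is not a product of two simplices. Then it is NP-hard to decide whether an integral instance has a feasible integral embedding of at most a given length. If $\gamma$ is a norm, this holds for full topologies.
\end{theorem}
\begin{proof}
We reduce from {\sc Subset Sum} \cite{gareyjohnson}, which asks whether some of the positive integers $\sigma_1,\dots,\sigma_m$ sum to $\sigma$. The equations of the adder are homogeneous and rational. So there is a positive integer $N$ such that the adder has integral solutions with signals $(y,y',z)=(N,0,N)$ and $(0,N,N)$. By linearity it has one for all $y,y'\in N\Z$. After scaling we may assume that $N$ divides $\sigma$ and all $\sigma_i$.

Let $k$ be minimal with $|\rho|^k>\max_i\sigma_i$. Glue $k$ amplifiers in a row, and glue a negator to the last port, whose signal we call $y$. We call this gadget the \emph{chain}. The values of $y$ in its integral solutions form a nonzero subgroup $Q\Z$ of $\Z$, where $Q>0$. The signal $\rho^{-k}y$ of the first port is an integer in such a solution. Hence $Q\ge|\rho|^k>\max_i\sigma_i$. A basis of the integral solutions of a homogeneous rational system can be computed in polynomial time \cite{kannanbachem}. From it we obtain $Q$ and an integral solution with $y=Q$.

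For each $i$ take a copy of the chain with last signal $y_i$. Glue on an adder $z_i=y_i+y_i'$ and impose
\begin{equation}\label{eq:item}
 \sigma_i-Q\le y_i'\le0,\qquad 0\le z_i\le\sigma_i .
\end{equation}
We claim that the values of $z_i$ in integral solutions of this part are exactly $0$ and $\sigma_i$. By (\ref{eq:item}) we have $0\le y_i\le Q$, and so $y_i\in\{0,Q\}$. If $y_i=0$, then $z_i=y_i'\le0$, so $z_i=0$. If $y_i=Q$, then $z_i=Q+y_i'\ge\sigma_i$, so $z_i=\sigma_i$. Conversely, the value $0$ is attained by the zero solution. For the value $\sigma_i$ we need
\[
 (y_i,y_i',z_i)=(Q,-Q,0)+(0,\sigma_i,\sigma_i).
\]
The adder has an integral solution for the first summand because the chain contains a negator, and for the second because $N$ divides $\sigma_i$. For the same two reasons a negator has integral solutions with signals $Q$ and $\sigma_i$, and hence with $\sigma_i-Q$. So the negators used for the lower bounds in (\ref{eq:item}) have integral solutions as well. This proves the claim.

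Now form $z_1+\dots+z_m$ with $m-1$ further adders, and fix this sum to $\sigma$ by a tight leaf. All partial sums of the $\sigma_i$ are divisible by $N$. Thus the resulting tree has an integral solution if and only if the {\sc Subset Sum} instance is solvable. In that case an integral solution can be combined from the solutions computed above. Hence we can compute in polynomial time a number $R$ that bounds its entries, whichever subset is used, as well as all $|b_t|$.

Choose a tight leaf of one drain as the root, and call the resulting scheme $H$. All inner vertices have degree between $3$ and $2d+5$. Each of them has a tight terminal below it. Indeed, every drain keeps a tight leaf, every junction has a drain below it, and every other inner vertex is adjacent to at least two junctions. Give all tight terminals the multiplier $K$. All arcs other than the confining ones have integral weights and vertex labels, so their forces lie in $\Lambda$. By Proposition~\ref{prop:confine} we can apply Lemma~\ref{lem:balance}, with $\theta_v=O(|V(H)|)$.

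Finally, Lemma~\ref{lem:realize} gives an integral instance and a number $C$. The instance has a feasible integral embedding of length at most $C$ if and only if the {\sc Subset Sum} instance is solvable. \qed
\end{proof}

\begin{remark}
The hardness is only weak. If an instance is feasible, then by the triangle inequality it is also feasible to place every Steiner point at its nearest terminal ancestor. So an optimal integral embedding has length $O(n\max_t|p(t)|)$. Dynamic programming over the position of a vertex and its distance from the root therefore solves the grid problem in pseudo-polynomial time.
\end{remark}

\section{A polynomial time algorithm for two simplices}
\label{sec:positive}

Now let $P$ be a product of two simplices. We show that a linear change of variables turns the problem into the dual of a minimum cost flow problem. A flow formulation for the rectilinear plane is due to Held and Rockel \cite{heldrockel}. For one simplex, one Steiner point and no restrictions, a duality with the transportation problem is due to Com\u{a}neci and Joswig \cite{comaneci}. The grid problem is then handled by a proximity argument in the style of Cook et al.\ \cite{cook}.

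\begin{theorem}\label{thm:positive}
Let $\gamma$ be an integral gauge whose polar is a product of two simplices. Then $q_\gamma$ is bounded and the grid problem can be solved in polynomial time.
\end{theorem}
\begin{proof}
We can write $\Phi=\{\alpha_i+\alpha_j':0\le i\le k,\ 0\le j\le d-k\}$ with integral vectors $\alpha_i,\alpha'_j$ and $\alpha_0'=0$, where the $d$ vectors $\alpha_i-\alpha_0$ and $\alpha_j'$ with $i,j\ge1$ are linearly independent. Then $\gamma(x)=\max_i\alpha_i\cdot x+\max_j\alpha_j'\cdot x$. Define a linear map $\Psi$ on $\R^{d+2}$ by $\Psi(x,s,s')=(A,B)$, where
\[
 A_i:=s-\alpha_i\cdot x,\qquad B_j:=\alpha_j'\cdot x-s' .
\]
It is integral and invertible. Let $q:=|\det\Psi|$.

Give each vertex $v$ variables $(A(v),B(v))=\Psi(x_v,s_v,s_v')$, all of which are zero at the root. We minimize $\sum_{(u,v)}(s_v+s_v'-s_u-s_u')$ subject to
\begin{gather*}
 A_i(v)\ge A_i(u),\qquad B_j(v)\le B_j(u),\\
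 A_0(t)-A_i(t)=(\alpha_i-\alpha_0)\cdot p(t),\qquad B_j(t)-B_0(t)=\alpha_j'\cdot p(t),\\
 A_0(t)-B_0(t)\le l_t-\alpha_0\cdot p(t)
\end{gather*}
for all arcs $(u,v)$, all terminals $t$ and all $i,j$. The first line says that $s_v-s_u\ge\max_i\alpha_i\cdot(x_v-x_u)$ and $s_v'-s_u'\ge\max_j\alpha_j'\cdot(x_v-x_u)$. The other lines say that $x_t=p(t)$ and $s_t+s_t'\le l_t$. So every feasible solution gives a feasible embedding $x$ whose length is at most the objective value. Conversely, a feasible embedding gives a feasible solution of the same value if we let the increments of $s$ and $s'$ equal the two maxima. These are integers if the embedding is integral.

Every constraint bounds a variable or a difference of two variables by an integer. The matrix is therefore totally unimodular, and an optimal solution $z^*$ with integral $A$ and $B$ can be found in polynomial time. Its embedding lies in $\frac1q\Z^d$. Thus $q_\gamma\le q$.

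The grid problem is the same program with the additional condition that the variables of each vertex lie in the lattice $\Psi(\Z^{d+2})$, which contains $q\Z^{d+2}$. Among its optimal solutions choose $z$ with $|z-z^*|$ minimal. Let $\delta:=z-z^*$, and let $m:=(d+2)n$ be the number of variables. We claim that $\|\delta\|_\infty\le qm$.

Suppose that some entry of $\delta$ exceeds $qm$. The case of negative entries is symmetric. The entries at the root are zero, so there are two consecutive values $0\le\delta'<\delta''$ among the entries with $\delta''-\delta'>q$. Let $g_i:=q$ if $\delta_i\ge\delta''$, and $g_i:=0$ otherwise. Then $g$ vanishes at the root, and $g_i-g_j$ lies between $0$ and $\delta_i-\delta_j$ for all $i,j$. Hence $z^*+g$ and $z-g$ satisfy all linear constraints. By the optimality of $z^*$, the objective value of $z-g$ is at most that of $z$. But $z-g$ satisfies the lattice condition and is closer to $z^*$. This contradiction proves the claim.

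At most $(2qm+1)^{d+2}$ candidates remain for each vertex. Every constraint and every term of the objective involves a single vertex or a single arc. So dynamic programming from the leaves to the root finds an optimal solution in polynomial time. \qed
\end{proof}

We can now answer the question of the introduction for all norms, polyhedral or not.

\begin{theorem}\label{thm:norms}
Let $\gamma$ be any norm on $\R^d$ with $d\ge2$. Then $q_\gamma$ is bounded if and only if $d=2$ and the unit ball of $\gamma$ is a parallelogram with rational vertices.
\end{theorem}
\begin{proof}
Let $a$ be a positive integer. An instance with data $(p,l)$ for $\gamma$ has the same optimal embeddings as $(p,al)$ for $a\gamma$. The optimal embeddings of $(ap,l)$ for $\gamma$ are those of $(p,l)$ for $a\gamma$, multiplied by $a$. So $q_\gamma$ is bounded if and only if $q_{a\gamma}$ is. In particular, the condition is sufficient by Theorem~\ref{thm:positive}.

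Now let $q_\gamma$ be bounded, and let $q$ be a common multiple of all denominators. Let $B$ be the unit ball and $X:=B\cap\frac1q\Z^d$. We first show that $B$ is the convex hull of the finite set $X$.

The Lipschitz function $\gamma$ is differentiable almost everywhere. Its gradients span $\R^d$, as otherwise it would be invariant under a nonzero translation. Choose points $z_1,\dots,z_d$ with linearly independent gradients $g_1,\dots,g_d$. Let $p_i^N$ be an integral point nearest to $Nz_i$. By homogeneity and symmetry,
\[
 \gamma(\pm p_i^N-x)-\gamma(p_i^N)\ \longrightarrow\ \mp g_i\cdot x\qquad(N\to\infty)
\]
uniformly for $x\in B$. Fix $g=\sum_im_ig_i$ with $m_i\in\Z$, and a positive integer $M$. Consider a star whose center is the only Steiner point. Its leaves are the root, a terminal at the origin with bound $2$, and, for each $i$, $M|m_i|$ unrestricted terminals at $\mathrm{sign}(m_i)p_i^N$. The set of feasible positions of the center is $B$, and for every $N$ some optimal position lies in $X$. Letting $N\to\infty$, we see that $2\gamma(x)-Mg\cdot x$ has the same minimum on $X$ as on $B$. Dividing by $M$ and letting $M\to\infty$ gives $\max_{x\in X}g\cdot x=\max_{x\in B}g\cdot x$. The directions of the vectors $g$ are dense, so $B$ is the convex hull of $X$.

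Thus $B$ and $P$ are rational polytopes, and some $a\gamma$ is integral. By Theorem~\ref{thm:exp}, $P$ is a product of two simplices. As $P$ is centrally symmetric, so are both factors, and hence they have dimension at most one. Therefore $d=2$, and $P$ and $B$ are parallelograms. \qed
\end{proof}

We close with three examples. The gauge $\max\{x_1,x_2,-x_1-x_2\}+|x_3|$ on $\R^3$ has a triangular prism as its polar. Here $|\det\Psi|=6$, so every feasible integral instance has an optimal embedding in $\frac16\Z^3$.

The hexagonal norm, written in the coordinates of the triangular lattice, is $\max\{|x_1|,|x_2|,|x_1-x_2|\}$. It falls under case (A) with $u=(1,1)$ and $\rho=2$. Thus a third wiring direction in the plane already leads to exponential denominators and to an NP-hard grid problem.

Finally, the polar of $(\R^d,\ell_1)$ is a cube, which falls under case (B) for $d\ge3$. For this norm all length restrictions can be made equal. In the proof of Lemma~\ref{lem:realize}, the arc into a bounded or tight terminal $t$ points into the interior of an orthant. If we move $\beta(t)=p(t)$ by one unit along a coordinate axis deeper into this orthant, then $l_t$ grows by one and the proof remains valid. In this way we raise all finite bounds to a common value $L$. We take $L$ so large that the embeddings in part (ii) of the lemma stay feasible when the remaining terminals get the bound $L$ as well. Hence, in rectilinear space of any fixed dimension $d\ge3$, Theorem~\ref{thm:exp}, Proposition~\ref{prop:allq} and Theorem~\ref{thm:hard} hold for shallow light Steiner trees with a given full topology.

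\begin{thebibliography}{99}

\bibitem{comaneci}
A.~Com\u{a}neci and M.~Joswig.
Tropical medians by transportation.
\emph{Mathematical Programming} 205, 2024.

\bibitem{cook}
W.~Cook, A.\,M.\,H.~Gerards, A.~Schrijver, and \'E.~Tardos.
Sensitivity theorems in integer linear programming.
\emph{Mathematical Programming} 34:251--264, 1986.

\bibitem{ganian}
R.~Ganian and S.~Ordyniak.
The complexity landscape of decompositional parameters for ILP.
\emph{Artificial Intelligence} 257:61--71, 2018.

\bibitem{gareyjohnson}
M.\,R.~Garey and D.\,S.~Johnson.
\emph{Computers and Intractability}.
Freeman, 1979.

\bibitem{hanan}
M.~Hanan.
On Steiner's problem with rectilinear distance.
\emph{SIAM Journal on Applied Mathematics} 14:255--265, 1966.

\bibitem{heldrockel}
S.~Held and B.~Rockel.
Exact algorithms for delay-bounded Steiner arborescences.
In \emph{Proceedings of the 55th Design Automation Conference}, 2018.

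\bibitem{hirai}
H.~Hirai.
Half-integrality of node-capacitated multiflows and tree-shaped facility locations on trees.
\emph{Mathematical Programming} 137, 2013.

\bibitem{jiangwang}
T.~Jiang and L.~Wang.
Computing shortest networks with fixed topologies.
In \emph{Advances in Steiner Trees}. Kluwer, 2000.

\bibitem{kaibelwolff}
V.~Kaibel and M.~Wolff.
Simple 0/1-polytopes.
\emph{European Journal of Combinatorics} 21:139--144, 2000.

\bibitem{kannanbachem}
R.~Kannan and A.~Bachem.
Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix.
\emph{SIAM Journal on Computing} 8:499--507, 1979.

\bibitem{maier}
A.~Maier, T.~Ullmert, and H.\,W.~Hamacher.
Multifacility location problems with tree structure and finite dominating sets.
Preprint, Technische Universit\"at Kaiserslautern, 2018.

\bibitem{massberg}
J.~Ma{\ss}berg.
The rectilinear Steiner tree problem with given topology and length restrictions.
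arXiv:1412.5010, 2014.

\bibitem{oh}
J.~Oh, I.~Pyo, and M.~Pedram.
Constructing lower and upper bounded delay routing trees using linear programming.
Technical Report CENG 96-05, University of Southern California, 1996.

\end{thebibliography}

\end{document}
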